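\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Bayesian abstract fuzzy economies and random quasi-variational inequalities: existence under quasimonotonicity and counterexamples beyond it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We study how far monotonicity can be weakened in Patriche's random quasi-variational inequalities, whose constraints depend on the whole strategy profile. We work with separable spaces, countably many agents, data measurable for each agent's information, and weakly compact, integrably bounded, Mosco continuous constraints. Solutions exist for all demicontinuous quasimonotone operators, and for a corresponding class of bifunctions. The reason is a selection theorem: the exact solutions of a parametric quasimonotone inequality admit a convex-valued, weakly upper semicontinuous selection, even when there is no Minty solution. Conversely, in dimension at least two, every $C^1$ operator that has at most countably many zeros and is not quasimonotone gives an unsolvable problem on the Lebesgue interval. If arbitrary constants may be added to the operator, the exact condition for $C^1$ operators in dimension at least two is monotonicity.

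\medskip
\noindent AMS Subject Classification: 49J40, 47H05, 54C65, 91B50.

\section{INTRODUCTION}

Bayesian abstract fuzzy economies were introduced by Patriche \cite{Pat}, who applied them to random quasi-variational inequalities with monotone operators. For one agent, the basic problem is to find an integrable function $x$ such that, for almost every state $\omega$,
\begin{equation}\label{qvi}
x(\omega)\in K(\omega,x),\qquad \ip{G(\omega,x(\omega))}{x(\omega)-y}\le 0\quad\text{for all }y\in K(\omega,x).
\end{equation}
Here $K(\omega,x)$ is the closure of a cut of a fuzzy constraint mapping. It depends on the whole function $x$, continuously for the weak topology of $L_1$. So the problem cannot be solved one state at a time and then finished by a measurable selection. For random problems of that other kind, see \cite{Yuan,AEL,BY}.

Deterministic variational inequalities are known to be solvable well beyond the monotone case. Aussel and Hadjisavvas \cite{AH} proved existence for quasimonotone operators on a fixed set. Moving constraints are treated under further assumptions in \cite{AC,CZ}. These results do not apply to \eqref{qvi}, because quasimonotonicity is lost when the operator is integrated over the states. The usual approach to \eqref{qvi}, which goes back to Schmeidler \cite{Sch}, needs a \emph{convex} set of responses in each state, since weak limits convexify. Lyapunov's theorem replaces convexity when the profile enters through finitely many integrals (see \cite{MT}), but that is not assumed here. The Minty solutions form a convex set, but by John's theorem \cite{John} they exist on all compact convex sets only for \emph{properly} quasimonotone operators. For a general quasimonotone operator the Minty set may be empty while the solution set is not convex.

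We show that a suitable convex set of solutions exists all the same, and we then find where existence stops. Under the continuity, compactness and measurability assumptions of Sections 2 and 3, the results are the following.
\begin{enumerate}
\item The solution correspondence of a parametric quasimonotone inequality contains a correspondence with nonempty convex values and closed graph (Theorem \ref{sel}). Among demicontinuous operators, this property characterizes quasimonotonicity (Theorem \ref{seliff}). For characterizations in terms of Minty solutions, see \cite{John,BC,CZ}.
\item With countably many agents and arbitrary private information on a separable measure space, quasimonotone data have a Bayesian fuzzy equilibrium, and \eqref{qvi} has a solution (Theorems \ref{eq} and \ref{op}). We assume neither proper quasimonotonicity nor the absence of zeros.
\item Let $G$ be a fixed $C^1$ operator in dimension at least two. If $G$ has at most countably many zeros, then \eqref{qvi} is solvable on the Lebesgue interval for all constraints if and only if $G$ is quasimonotone. With no condition on the zeros, it is solvable for all constraints and all constant perturbations of $G$ if and only if $G$ is monotone (Theorem \ref{iff}).
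\end{enumerate}
Thus the inequality without an additive term, considered in \cite[Theorem 8]{Pat}, and the one with such a term, considered in \cite[Theorem 4]{Pat}, have different limits. Remark \ref{compare} explains how our hypotheses differ from those of \cite{Pat}.

The selection is built by adding countably many moving linear inequalities to the constraint. This is related to cutting plane methods, which Marcotte and Zhu \cite{MZ} applied to quasimonotone problems. The counterexamples use an oscillation whose period shrinks as the profile approaches a forbidden limit, a device due to Khan, Rath and Sun \cite{KRS}. They also use the first-order test for generalized monotonicity of Crouzeix and Ferland \cite{CF}. The statement on constant perturbations parallels the fact that an operator is monotone when all its constant perturbations are quasimonotone \cite{ACL}.

Section 2 fixes the terminology. Section 3 describes the model and proves the selection and equilibrium theorems. Section 4 treats quasi-variational inequalities and contains the counterexamples. The Appendix states the standard theorems that we use.

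\section{NOTATION AND DEFINITIONS}

The letter $Y$ denotes a real separable Banach space and $Y'$ its dual. Unless we say otherwise, $Y$ carries the norm topology. We write $\mathcal B(Z)$ for the Borel $\sigma$-algebra of $Z$ and $\mathcal F(Y)$ for the set of fuzzy sets $A:Y\to[0,1]$. The $a$-cut of $A$ is $(A)_a=\{y:A(y)\ge a\}$. A correspondence $T$ with values in $Y$ is \emph{lower semicontinuous} (\emph{lower measurable}) if $\{x:T(x)\cap O\ne\emptyset\}$ is open (measurable) for every open $O\subset Y$.

Let $L$ be a compact metric space and let $W\subset Y$ be nonempty, convex and weakly compact. We write $W_w$ for $W$ with the weak topology, which is compact and metrizable.

\begin{definition}
A correspondence $K:L\to2^W$ is \emph{Mosco continuous} if it has nonempty convex values, is lower semicontinuous, and has a closed graph in $L\times W_w$.
\end{definition}

\begin{definition}
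A function $\psi:L\times Y\times Y\to\R$ is \emph{regular on $W$} if
\begin{itemize}
\item[(R1)] $\psi$ is continuous, $\psi(x,z,\cdot)$ is concave and $\psi(x,z,z)=0$ for all $x,z$;
\item[(R2)] for each $z\in Y$, the function $(x,y)\mapsto\psi(x,z,y)$ is upper semicontinuous on $L\times W_w$.
\end{itemize}
It is \emph{quasimonotone} if $\psi(x,y,z)<0$ implies $\psi(x,z,y)\ge0$. For $M\subset Y$, its \emph{solution set} is
\[
S(x,M)=\{z\in M:\ \psi(x,z,y)\le0\text{ for all }y\in M\}.
\]
\end{definition}

Condition (R2) follows from (R1) if $W$ is norm compact or if $\psi$ does not depend on $x$.

An operator $G:Y\to Y'$ defines $\psi(z,y)=\ip{G(z)}{z-y}$. It is \emph{quasimonotone} if this function is, that is, if
\[
\ip{G(y)}{z-y}>0\quad\Longrightarrow\quad\ip{G(z)}{z-y}\ge0 .
\]
It is \emph{monotone} if $\ip{G(z)-G(y)}{z-y}\ge0$ for all $y,z$. It is \emph{demicontinuous} if it is continuous from the norm topology to the weak$^*$ topology.

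The operators in \cite{Pat} are cuts of fuzzy mappings. The following known fact shows that we lose none of the monotone ones by working with single-valued demicontinuous operators.

\begin{lemma}
Let $T:Y\to2^{Y'}$ be monotone with nonempty values, and lower semicontinuous into the weak$^*$ topology on every line. Then $T$ is single-valued and demicontinuous.
\end{lemma}

\begin{proof}
Let $u,v\in T(z)$ and $h\in Y$. Every $w\in T(z+th)$ with $t>0$ satisfies $\ip wh\ge\ip uh$. By lower semicontinuity, such values $\ip wh$ come arbitrarily close to $\ip vh$. Hence $\ip{v-u}h\ge0$ for all $h$, and $u=v$. Demicontinuity is then Kato's theorem (see the Appendix).
\end{proof}

A \emph{Minty solution} on $M$ is a point $z\in M$ with $\ip{G(y)}{z-y}\le0$ for all $y\in M$. The next example shows the difficulty that Section 3 has to overcome.

\begin{example}
In $\R^2=\mathbb C$, put $v_k=e^{2\pi ik/3}$ and $u_k=e^{7\pi i/12}v_k$ for $k\in\mathbb Z/3$. Let $G(z)=\sum_k\chi(z-v_k)u_k$, where $\chi$ is smooth, positive on a small open disc about $0$, and zero elsewhere. We have
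\[
\ip{u_k}{v_k-v_{k-1}}=\cos(7\pi/12)-\cos(3\pi/4)>0 .
\]
So $\psi(z,y)\ge0$ for $z$ near $v_k$ and $y$ near $v_{k-1}$. On each of the three discs $G$ has a constant direction. Hence $G$ is quasimonotone. Let $M$ be a large closed disc about $0$. There is no Minty solution on $M$, because $\sum_k\ip{u_k}{z-v_k}=-3\cos(7\pi/12)>0$ for every $z$. The solution set is $M$ with three holes.
\end{example}

\section{BAYESIAN FUZZY EQUILIBRIUM UNDER QUASIMONOTONICITY}

\subsection{THE MODEL}

Let $(\Omega,\Sigma,\mu)$ be a complete, finite, separable measure space, and let $I$ be a finite or countable set of agents. The information of agent $i$ is a sub-$\sigma$-algebra $\Sigma_i$, which we take to contain the null sets. The agent has an action fuzzy mapping $X_i:\Omega\to\mathcal F(Y)$ and a level $\zeta_i\in(0,1]$. Put $W_i(\omega)=(X_i(\omega))_{\zeta_i}$ and
\[
L_{X_i}=\{x_i\in L_1(\mu,Y):\ x_i\text{ is $\Sigma_i$-measurable and }x_i(\omega)\in W_i(\omega)\text{ a.e.}\}.
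\]
The set of profiles $L_X=\prod_iL_{X_i}$ carries the product of the weak topologies.

The constraint of agent $i$ consists of a fuzzy mapping $A_i:\Omega\times L_X\to\mathcal F(Y)$ and a level $a_i:L_X\to(0,1]$. We write
\[
K_i(\omega,x)=\cl\,(A_i(\omega,x))_{a_i(x)}\subset W_i(\omega).
\]
Preferences are described by a function $\psi_i:\Omega\times L_X\times Y\times Y\to\R$. The inequality $\psi_i(\omega,x,z,y)>0$ means that the action $y$ is preferred to the current action $z$. Thus the preference fuzzy mapping $P_i$ has, at its level $p_i(x)$, the cut
\[
(P_i(\omega,x))_{p_i(x)}=\{y\in W_i(\omega):\ \psi_i(\omega,x,x_i(\omega),y)>0\}\quad\text{a.e.}
\]

\begin{definition}[\cite{Pat}]
A profile $x\in L_X$ is a \emph{Bayesian fuzzy equilibrium} if, for every $i$ and almost every $\omega$,
\[
x_i(\omega)\in K_i(\omega,x)\qquad\text{and}\qquad (A_i(\omega,x))_{a_i(x)}\cap(P_i(\omega,x))_{p_i(x)}=\emptyset .
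\]
\end{definition}

We shall use the following assumptions, for each $i\in I$.
\begin{itemize}
\item[A.1)] (a) $W_i$ is integrably bounded and has nonempty, convex, weakly compact values.

(b) $W_i$ is $\Sigma_i$-lower measurable.
\item[A.2)] (a) For each $\omega$, $K_i(\omega,\cdot):L_X\to2^{W_i(\omega)}$ is Mosco continuous.

(b) For each $x$, $K_i(\cdot,x)$ is $\Sigma_i$-lower measurable.
\item[A.3)] (a) For each $\omega$, $\psi_i(\omega,\cdot,\cdot,\cdot)$ is regular on $W_i(\omega)$ and quasimonotone.

(b) For each $(x,z,y)$, $\psi_i(\cdot,x,z,y)$ is $\Sigma_i$-measurable.
\end{itemize}
By A.1), measurable selection and Diestel's theorem, $L_{X_i}$ is a nonempty, convex, weakly compact subset of the separable space $L_1(\mu,Y)$. Hence $L_X$ is compact and metrizable, and Definitions 1 and 2 apply with $L=L_X$.

\begin{remark}\label{compare}
The constraints of \cite[Theorems 1, 3 and 4]{Pat} satisfy A.2)(a). Open lower sections give lower semicontinuity, and upper semicontinuity of the closures, tested on open half-spaces, gives the closed graph.

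Apart from the countability of $I$, the formulations differ in two ways. First, we ask that an agent's data be measurable for that agent's information. Some such condition is needed: an uninformed agent whose constraint sets in two states of positive measure are disjoint has no feasible strategy. Second, we make the current action a separate variable. In \cite{Pat}, weak semicontinuity and openness conditions are imposed, for fixed $\omega$, on expressions that contain $x(\omega)$. On an atomless space, evaluation at $\omega$ is not defined on $L_1$; see Balder \cite{Bal} for a related difficulty. We impose no conditions on such expressions. The counterexamples of Section 4 concern the present formulation, and not the literal statements of \cite{Pat}.
\end{remark}

\subsection{A CONVEX SELECTION OF SOLUTIONS}

In the next three lemmas, $K:L\to2^W$ is Mosco continuous, and $\psi$ is regular on $W$ and quasimonotone.

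Let $D\subset Y'$ consist of the rational linear combinations of a sequence that separates the points of $Y$. The linear span of this sequence is weak$^*$ dense, and therefore dense for the Mackey topology $\tau(Y',Y)$. So every element of $Y'$ can be approximated by elements of $D$, uniformly on any given weakly compact convex set. Let $\mathcal C$ be a countable dense subset of the space of continuous real functions on $L$. The sets $D$ and $\mathcal C$ do not depend on $W$, $K$ or $\psi$.

A \emph{restriction} is a pair $(u,c)\in D\times\mathcal C$. For a finite set $\sigma$ of restrictions, put
\[
K_\sigma(x)=\{z\in K(x):\ \ip uz\le c(x)\text{ for all }(u,c)\in\sigma\},
\]
and define $K^\circ_\sigma(x)$ in the same way with strict inequalities. We call $\sigma$ \emph{safe} if
\[
K_\sigma^\circ(x)\ne\emptyset\quad\text{and}\quad S(x,K_\sigma(x))\subset S(x,K(x))\qquad\text{for all }x\in L.
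\]
A safe set may discard solutions, but it creates no new ones. The empty set is safe.

\begin{lemma}\label{slater}
If $K^\circ_\sigma(x)\neq\emptyset$, then $K^\circ_\sigma(x)$ is dense in $K_\sigma(x)$. If this holds for every $x$, then $K_\sigma$ is Mosco continuous.
\end{lemma}

\begin{proof}
A proper convex combination of a point of $K^\circ_\sigma(x)$ and a point of $K_\sigma(x)$ lies in $K^\circ_\sigma(x)$. This gives density. Convexity of the values and closedness of the graph are clear.

Suppose that an open set $O$ meets $K_\sigma(x_0)$. Then it contains some $y\in K^\circ_\sigma(x_0)$. The strict inequalities hold on $N\times O'$, for a neighbourhood $N$ of $x_0$ and an open neighbourhood $O'\subset O$ of $y$. For $x$ near $x_0$, the set $K(x)$ meets $O'$, and hence $K_\sigma(x)$ meets $O$.
\end{proof}

The next lemma gives a form of quasimonotonicity that is uniform under perturbation.

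\begin{lemma}\label{baire}
Let $x_0\in L$ and $y_0,z_0\in W$ satisfy $\psi(x_0,y_0,z_0)<0$. Then there are $u\in D$, a number $\gamma<\ip u{z_0}$, and open neighbourhoods $N\subset L$ of $x_0$ and $O\subset Y$ of $y_0$ such that
\[
\psi(x,z,y)\ge0\quad\text{whenever }x\in N,\ y\in O,\ z\in W\text{ and }\ip uz\ge\gamma .
\]
\end{lemma}

\begin{proof}
The set $E=\{z\in W:\psi(x_0,y_0,z)\ge0\}$ is closed and convex. It contains $y_0$ but not $z_0$. By separation and the choice of $D$, there are $u\in D$ and $\gamma$ with $\max_Eu<\gamma<\ip u{z_0}$.

Suppose that no $N$ and $O$ work for this pair. Then there are $x_n\to x_0$, $y_n\to y_0$ and $z_n\in W$ with $\ip u{z_n}\ge\gamma$ and
\begin{equation}\label{neg}
\psi(x_n,z_n,y_n)<0 .
\end{equation}
We may assume that $z_n$ converges weakly to some $\bar z\in W$. Since $\ip u{\bar z}\ge\gamma$, we have $\bar z\notin E$. By continuity, $\psi(x_0,y,\bar z)<0$ for all $y$ in an open ball $U$ with centre $y_0$.

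Fix $y\in U$. By (R2), $\psi(x_n,y,z_n)<0$ for large $n$, and quasimonotonicity gives $\psi(x_n,z_n,y)\ge0$ for these $n$. Thus $U$ is covered by the increasing sequence of closed convex sets
\[
H_k=\{y\in Y:\ \psi(x_n,z_n,y)\ge0\text{ for all }n\ge k\}.
\]
By Baire's theorem, some $H_k$ contains a ball with centre $y'\in U$ and radius $\rho>0$. After increasing $k$, it also contains $2y_0-y'\in U$. By convexity, it then contains the ball with centre $y_0$ and radius $\rho/2$. So $y_n\in H_k$ for all large $n$, which contradicts \eqref{neg}.
\end{proof}

Fix countable dense subsets of $L$ and $Y$. A \emph{box} consists of a point from each of them and a rational $r>0$. Let $V\subset L$ and $B\subset Y$ be the closed balls of radius $r$ about these points, and let $V'$ and $B'$ be the open balls of radius $2r$. The box is \emph{free} if $S(x,K(x))\cap B'=\emptyset$ for all $x\in V'$. A finite set $\sigma$ of restrictions \emph{clears} the box if $K_\sigma(x)\cap B=\emptyset$ for all $x\in V$.

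The main step is that a free box can be cleared entirely, whatever safe restrictions were imposed before.

\begin{lemma}\label{clear}
Given a safe set $\sigma$ and a free box, there is a safe set $\tau\supset\sigma$ that clears the box.
\end{lemma}

\begin{proof}
Write $M=K_\sigma$. By Lemma \ref{slater}, $M$ is Mosco continuous. In particular,
\[
\Phi=\{(x,z):\ x\in V,\ z\in M(x)\cap B\}
\]
is compact in $L\times W_w$. If $\Phi$ is empty, take $\tau=\sigma$.

\emph{Step 1: the new restrictions.} Let $(x_0,z_0)\in\Phi$. Since the box is free and $\sigma$ is safe, $z_0\notin S(x_0,M(x_0))$. Choose $y\in M(x_0)$ with $\psi(x_0,z_0,y)>0$. For small $t\in(0,1)$, the point $y_0=(1-t)z_0+ty$ lies in $M(x_0)\cap B'$ and satisfies $\psi(x_0,y_0,y)>0$. Concavity gives
\[
0=\psi(x_0,y_0,y_0)\ge(1-t)\psi(x_0,y_0,z_0)+t\psi(x_0,y_0,y),
\]
so $\psi(x_0,y_0,z_0)<0$. Take $u,\gamma,N,O$ from Lemma \ref{baire}. Shrink $O$ so that $O\subset B'$. Then shrink $N$ so that $N\subset V'$ and $M(x)\cap O\ne\emptyset$ for all $x\in N$. Choose $c\in\mathcal C$ with
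\[
c>\gamma\text{ on }L,\qquad c(x_0)<\ip u{z_0},\qquad c>\max_Wu\text{ on }L\setminus N .
\]
This is possible because the conditions are open for the uniform norm, and they hold for $\gamma'+\Lambda\dist(\cdot,x_0)$ when $\gamma<\gamma'<\ip u{z_0}$ and $\Lambda$ is large.

The open sets $\{(x,z):\ip uz>c(x)\}$ obtained in this way cover $\Phi$. Take a finite subcover, with data $(u_j,c_j,N_j,O_j)$ for $j=1,\dots,m$. Let $\tau$ be $\sigma$ together with the restrictions $(u_j,c_j)$. Then $\tau$ clears the box. By construction, for $x\in L$ and $z\in W$,
\begin{equation}\label{key}
\ip{u_j}z\ge c_j(x)\quad\Longrightarrow\quad x\in N_j\ \text{ and }\ \psi(x,z,\cdot)\ge0\text{ on }O_j .
\end{equation}
To prove that $\tau$ is safe, fix $x\in L$. Put $J_x=\{j:x\in N_j\}$, and choose $y_j\in M(x)\cap O_j$ for each $j\in J_x$.

\emph{Step 2: for each nonempty $J\subset J_x$ there is $w_J\in\co\{y_j:j\in J\}$ with $\ip{u_j}{w_J}<c_j(x)$ for all $j\in J$.} Ky Fan's inequality on this polytope gives a point $w$ of it with
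\begin{equation}\label{fan}
\psi(x,w,y_j)\le0\qquad(j\in J).
\end{equation}
We have $w\in K(x)\cap B'$ and $x\in V'$. Since the box is free, $\psi(x,w,y)>0$ for some $y\in K(x)$.

Suppose that $\ip{u_j}w\ge c_j(x)$ for some $j\in J$. By \eqref{key}, $\psi(x,w,\cdot)\ge0$ on $O_j$. As $O_j$ is open, we can write $y_j=\lambda y+(1-\lambda)y'$ with $y'\in O_j$ and $0<\lambda<1$. Concavity gives $\psi(x,w,y_j)>0$, contrary to \eqref{fan}. So we may take $w_J=w$.

\emph{Step 3: $K^\circ_\tau(x)\ne\emptyset$.} By \eqref{key}, the restrictions with $j\notin J_x$ hold strictly on all of $W$. Hence some point of $M(x)$ satisfies all the new restrictions strictly: take $w_{J_x}$ if $J_x\ne\emptyset$, and any point otherwise. Since $K^\circ_\sigma(x)$ is dense in $M(x)$, some point of $K^\circ_\sigma(x)$ does so too.

\emph{Step 4: there are no new solutions.} Let $z\in S(x,K_\tau(x))$ and put $J=\{j:\ip{u_j}z=c_j(x)\}$. We first find $z'\in M(x)$ that satisfies all the new restrictions strictly and has $\psi(x,z,z')\ge0$. If $J=\emptyset$, take $z'=z$. Otherwise, \eqref{key} gives $J\subset J_x$ and $\psi(x,z,y_j)\ge0$ for $j\in J$. Then $\psi(x,z,w_J)\ge0$ by concavity, and $z'=(1-t)z+tw_J$ works for small $t>0$.

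Suppose that $\psi(x,z,y)>0$ for some $y\in M(x)$. For small $\lambda>0$, the point $y''=(1-\lambda)z'+\lambda y$ lies in $K_\tau(x)$, and $\psi(x,z,y'')>0$. This contradicts the choice of $z$. Therefore $z\in S(x,M(x))\subset S(x,K(x))$.
\end{proof}

\begin{theorem}\label{sel}
Let $(\Omega,\mathcal G,\mu)$ be a complete finite measure space and $L$ a compact metric space. Suppose that:
\begin{itemize}
\item[(a)] for each $\omega$, the set $W(\omega)\subset Y$ is nonempty, convex and weakly compact, $K(\omega,\cdot):L\to2^{W(\omega)}$ is Mosco continuous, and $\psi(\omega,\cdot,\cdot,\cdot)$ is regular on $W(\omega)$ and quasimonotone;
\item[(b)] for each $(x,z,y)$, $K(\cdot,x)$ is lower measurable and $\psi(\cdot,x,z,y)$ is measurable.
\end{itemize}
Then there is a correspondence $C:\Omega\times L\to2^Y$ with nonempty convex values such that:
\begin{itemize}
\item[i)] $C(\omega,x)\subset K(\omega,x)$, and $\psi(\omega,x,z,y)\le0$ for all $z\in C(\omega,x)$ and $y\in K(\omega,x)$;
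\item[ii)] for each $\omega$, the graph of $C(\omega,\cdot)$ is closed in $L\times W(\omega)_w$;
\item[iii)] the graph of $C$ belongs to $\mathcal G\otimes\mathcal B(L)\otimes\mathcal B(Y)$.
\end{itemize}
\end{theorem}

\begin{proof}
Enumerate the boxes and the finite sets of restrictions. Fix $\omega$ and omit it from the notation. Put $\sigma_0=\emptyset$. If the $n$th box is free, let $\sigma_n$ be the first safe set that contains $\sigma_{n-1}$ and clears this box; it exists by Lemma \ref{clear}. Otherwise put $\sigma_n=\sigma_{n-1}$. Define
\[
C(x)=\bigcap_nK_{\sigma_n}(x).
\]
This is a decreasing intersection of nonempty, convex, weakly compact sets, so it is nonempty and convex. Its graph is an intersection of closed graphs, which gives ii).

For i), let $z\in K(x)$ and suppose that $\psi(x,z,y)>0$ for some $y\in K(x)$. By continuity of $\psi$ and lower semicontinuity of $K$, there is $\rho>0$ with the following property. Whenever $x'$ and $z'$ are within $\rho$ of $x$ and $z$, some $y'\in K(x')$ satisfies $\psi(x',z',y')>0$. Choose a box with $3r<\rho$, $x\in V$ and $z\in B$. It is free, so it is cleared at some stage. Hence $z\notin C(x)$.

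For iii), we restore $\omega$. For fixed $y$, the function $\dist(y,K(\omega,x))$ is measurable in $\omega$. It is upper semicontinuous in $x$ because $K(\omega,\cdot)$ is lower semicontinuous. It is lower semicontinuous in $x$ because the graph is compact in $L\times W(\omega)_w$ and the norm is weakly lower semicontinuous. So it is jointly measurable. Consequently $K$ has a measurable graph and a Castaing representation by $\mathcal G\otimes\mathcal B(L)$-measurable functions $k_l(\omega,x)$, $l\ge1$. The function $\psi$ is jointly measurable as well.

For a finite set $\sigma$ of restrictions, let $R_\sigma$ consist of the triples $(\omega,x,z)$ such that $z\in K_\sigma(\omega,x)$ and
\[
\psi(\omega,x,z,k_l(\omega,x))\le0\quad\text{for every $l$ with }k_l(\omega,x)\in K^\circ_\sigma(\omega,x).
\]
Let $E_\sigma$ consist of the pairs $(\omega,x)$ for which no $k_l(\omega,x)$ lies in $K^\circ_\sigma(\omega,x)$. Both sets are measurable. Since $K^\circ_\sigma(\omega,x)$ is relatively open in $K(\omega,x)$, it is empty exactly on $E_\sigma$. Outside $E_\sigma$, Lemma \ref{slater} shows that the section of $R_\sigma$ is the solution set on $K_\sigma(\omega,x)$. Therefore:
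\begin{itemize}
\item $\sigma$ is safe exactly for the states outside the projections of $E_\sigma$ and $R_\sigma\setminus R_\emptyset$;
\item a box is free exactly outside the projection of $R_\emptyset\cap(\Omega\times V'\times B')$;
\item $\sigma$ clears a box exactly outside the projection of $\operatorname{graph}(K_\sigma)\cap(\Omega\times V\times B)$.
\end{itemize}
These sets of states belong to $\mathcal G$ by the projection theorem. By induction, $\{\omega:\sigma_n(\omega)=\sigma\}\in\mathcal G$ for all $n$ and $\sigma$. Hence each correspondence $(\omega,x)\mapsto K_{\sigma_n(\omega)}(\omega,x)$ has a measurable graph, and so does their intersection $C$.
\end{proof}

\subsection{EXISTENCE OF THE EQUILIBRIUM}

\begin{theorem}\label{eq}
Consider the model of Section 3.1, with $I$ finite or countable and $\mu$ separable. Suppose that A.1)--A.3) hold for each $i\in I$. Then there is $x^*\in L_X$ such that, for every $i$ and almost every $\omega$:
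\begin{itemize}
\item[i)] $x_i^*(\omega)\in K_i(\omega,x^*)$;
\item[ii)] $\psi_i(\omega,x^*,x_i^*(\omega),y)\le0$ for all $y\in K_i(\omega,x^*)$.
\end{itemize}
In particular, $x^*$ is a Bayesian fuzzy equilibrium.
\end{theorem}

\begin{proof}
Apply Theorem \ref{sel} to agent $i$, with $\mathcal G=\Sigma_i$ and $L=L_X$, and call the result $C_i$. Put
\[
\Gamma_i(x)=\{y\in L_{X_i}:\ y(\omega)\in C_i(\omega,x)\text{ a.e.}\}.
\]
This set is convex. It is nonempty by Aumann's theorem and integrable boundedness.

We check that $\Gamma_i$ has a closed graph. By metrizability, sequences suffice. Let $x^n\to x$, and let $y^n\in\Gamma_i(x^n)$ converge weakly to $y$. By Mazur's theorem, there are $\bar y^n\in\co\{y^m:m\ge n\}$ that converge to $y$ in norm, and a subsequence of them converges almost everywhere. So, outside one null set, every $u\in Y'$ satisfies
\[
\ip u{y(\omega)}\le\limsup_n\ip u{y^n(\omega)}\le\max_{z\in C_i(\omega,x)}\ip uz .
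\]
The second inequality follows from weak compactness of $W_i(\omega)$ and Theorem \ref{sel} ii). Since $C_i(\omega,x)$ is closed and convex, it contains $y(\omega)$. Thus $y\in\Gamma_i(x)$.

The Fan--Glicksberg theorem now gives a fixed point $x^*$ of $\prod_i\Gamma_i$. By Theorem \ref{sel} i), it has the required properties.
\end{proof}

\section{RANDOM QUASI-VARIATIONAL INEQUALITIES}

We first specialize to operators, which may also depend on the profile.

\begin{theorem}\label{op}
In the model of Section 3.1, suppose that A.1) and A.2) hold for each $i\in I$. Let $G_i:\Omega\times L_X\times Y\to Y'$ satisfy:
\begin{itemize}
\item[(a)] $\ip{G_i(\cdot,x,z)}y$ is $\Sigma_i$-measurable for all $x,z,y$;
\item[(b)] $G_i(\omega,\cdot,\cdot)$ is continuous into the weak$^*$ topology for all $\omega$, and $G_i(\omega,\cdot,z)$ is norm continuous for all $\omega,z$;
\item[(c)] $G_i(\omega,x,\cdot)$ is quasimonotone for all $\omega,x$.
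\end{itemize}
Then there is $x^*\in L_X$ such that, for every $i$ and almost every $\omega$,
\[
x_i^*(\omega)\in K_i(\omega,x^*),\qquad\ip{G_i(\omega,x^*,x_i^*(\omega))}{x_i^*(\omega)-y}\le0\quad\text{for all }y\in K_i(\omega,x^*).
\]
\end{theorem}

\begin{proof}
Put $\psi_i(\omega,x,z,y)=\ip{G_i(\omega,x,z)}{z-y}$. Weak$^*$ convergent sequences are bounded, so the first part of (b) gives (R1). The second part gives (R2). Apply Theorem \ref{eq}.
\end{proof}

When $G_i$ does not depend on the profile, as in \cite{Pat}, condition (b) is just demicontinuity.

From now on we consider one operator $G:Y\to Y'$, with $\psi(z,y)=\ip{G(z)}{z-y}$. The selection theorem extends to no further demicontinuous operator.

\begin{theorem}\label{seliff}
For a demicontinuous operator $G$, the following are equivalent:
\begin{itemize}
\item[i)] $G$ is quasimonotone;
\item[ii)] for all $L$ and $W$ as in Section 2 and every Mosco continuous $K:L\to2^W$, the correspondence $x\mapsto S(x,K(x))$ contains a correspondence with nonempty convex values and closed graph in $L\times W_w$.
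\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{sel}, with one state, shows that i) implies ii).

Suppose that i) fails, so that $\ip{G(a)}{b-a}>0>\ip{G(b)}{b-a}$ for some $a,b$. Identify the segment $W=[a,b]$ with $[0,1]$. Let $L=\{(l,r):0\le l\le r\le1\}$ and $K(l,r)=[l,r]$. Suppose that $C$ is as in ii). It is upper semicontinuous with connected values, so $\bigcup_rC(0,r)$ is connected. This set contains $C(0,0)=\{0\}$.

By continuity, there is $\alpha>0$ such that $\psi(z,0)>0$ for $0<z<\alpha$. Such a point $z$ is not a solution on any interval $[0,r]$. Hence $\bigcup_rC(0,r)=\{0\}$, and $C(0,1)=\{0\}$. The same argument with the intervals $[l,1]$ gives $C(0,1)=\{1\}$, a contradiction.
\end{proof}

The failure of a selection does not by itself rule out solutions of \eqref{qvi}. We now construct problems that have none.

\begin{definition}
The operator $G$ is \emph{universally solvable} if the following holds for one fully informed agent on $\Omega=[0,1]$ with Lebesgue measure. For all data that satisfy A.1) and A.2), there is $x\in L_X$ such that, almost everywhere,
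\begin{equation}\label{one}
x(\omega)\in K(\omega,x),\qquad\ip{G(x(\omega))}{x(\omega)-y}\le0\quad\text{for all }y\in K(\omega,x).
\end{equation}
\end{definition}

\begin{definition}
The operator $G$ is \emph{smooth} if it is demicontinuous and all the functions $(s,t)\mapsto\ip{G(y+sh+te)}k$, with $y,h,e,k\in Y$, are of class $C^1$. A point $y_0$ is a \emph{concave point} of a smooth $G$ if, for some $h\in Y$,
\[
G(y_0)\ne0,\qquad\ip{G(y_0)}h=0,\qquad\frac d{ds}\ip{G(y_0+sh)}h\Big|_{s=0}<0 .
\]
The zero set of $G$ is \emph{thin} if the pairs $(a,b)$ for which $G$ has no zero on the segment $[a,b]$ are dense in $Y\times Y$.
\end{definition}

Every $C^1$ operator is smooth. If $\dim Y\ge2$, an at most countable zero set is thin, because a segment has uncountably many disjoint translates arbitrarily close to it.

\begin{theorem}\label{counter}
A smooth operator with a concave point is not universally solvable. More precisely, \eqref{one} has no solution for certain data with the following properties:
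\begin{itemize}
\item[i)] the action set $W$ is a fixed parallelogram;
\item[ii)] each $K(\omega,x)$ is compact and convex, with nonempty interior in the plane of $W$;
\item[iii)] $K$ is continuous on $[0,1]\times L_X$ for the Hausdorff metric.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a family of convex sets.} Let $y_0$ and $h$ be as in the definition. Choose $e$ with $\ip{G(y_0)}e=1$. The vectors $h$ and $e$ are independent, and we identify $y_0+sh+te$ with $(s,t)$. Near the origin, put
\[
q(s,t)=\frac{\ip{G(s,t)}h}{\ip{G(s,t)}e}.
\]
This function is $C^1$, with $q(0,0)=0$ and $q_s(0,0)<0$. Choose $\eta,\theta_0>0$ so small that, on $W=[-\eta,\eta]^2$ and for $|\theta|\le\theta_0$,
\[
\ip Ge>0,\qquad|\theta-q|\le1,\qquad-q_s-q_t\,(\theta-q)>0 .
\]
Put $\delta=\eta/2$. Let $\varphi_\theta$ solve
\[
\varphi_\theta'(s)=\theta-q(s,\varphi_\theta(s)),\qquad\varphi_\theta(0)=0 .
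\]
The solution exists on $[-\delta,\delta]$, where $|\varphi_\theta|\le\delta$ and $\varphi_\theta''>0$. It depends continuously on $\theta$ in the uniform norm. Hence the sets
\[
M_\theta=\{(s,t):\ |s|\le\delta,\ \varphi_\theta(s)\le t\le\eta\}\subset W
\]
are compact and convex, have nonempty interior, and vary continuously in the Hausdorff metric.

Let $z=(s,t)$ solve the variational inequality for $G$ on $M_\theta$. Then $z$ minimizes the linear function $(s',t')\mapsto q(z)s'+t'$ on $M_\theta$. So $t=\varphi_\theta(s)$, and $s$ minimizes $s'\mapsto q(z)s'+\varphi_\theta(s')$ on $[-\delta,\delta]$. The derivative of this function at $s$ is $\theta$. Thus every solution satisfies
\begin{equation}\label{bang}
t=\varphi_\theta(s),\qquad s=-\delta\ \text{ if }\theta>0,\qquad s=\delta\ \text{ if }\theta<0 .
\end{equation}
Let $\lambda$ be the affine function that agrees with $\varphi_0$ at $\pm\delta$, and put $\ell(s,t)=\lambda(s)-t$. Then $\ell$ vanishes at both ends of the graph of $\varphi_0$. By strict convexity, $\ell(0,0)>0$.

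\emph{Step 2: the constraint.} Put $\Delta_\kappa(\omega)=\dist(\omega,\kappa\mathbb Z)$ for $\kappa>0$, and $\Delta_0=0$. Since $0\le\Delta_\kappa(\omega)\le\min\{\omega,\kappa/2\}$, this function is continuous in $(\kappa,\omega)\in[0,\infty)\times[0,1]$. For $x=(s(\cdot),t(\cdot))\in L_X$, define
\[
\kappa(x)=\Big|\int_0^1\ell(x(\omega))\,d\omega\Big|,\qquad
\theta(\omega,x)=\beta\Big(\int_0^\omega s(\omega')\,d\omega'-\delta\,\Delta_{\kappa(x)}(\omega)\Big),
\]
where $\beta=\theta_0/(\eta+\delta)$. As $\ell$ is affine, $\kappa$ is weakly continuous. So $\theta$ is continuous on $[0,1]\times L_X$, and $|\theta|\le\theta_0$. Let $K(\omega,x)=M_{\theta(\omega,x)}$. Properties i)--iii) hold, and they imply A.1) and A.2).

\emph{Step 3: there is no solution.} Suppose that $x$ solves \eqref{one}. Write $\kappa=\kappa(x)$ and $\vartheta(\omega)=\theta(\omega,x)$. The function $\vartheta$ is Lipschitz, $\vartheta(0)=0$, and almost everywhere
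\[
\vartheta'=\beta\,(s-\delta\Delta_\kappa'),\qquad|\Delta'_\kappa|\le1 .
\]
By \eqref{bang}, $\vartheta\vartheta'\le0$ almost everywhere. So $\vartheta^2$ is nonincreasing, and $\vartheta=0$. It follows that
\[
s(\omega)=\delta\Delta'_\kappa(\omega),\qquad t(\omega)=\varphi_0(s(\omega))\qquad\text{a.e.}
\]
If $\kappa>0$, then $s(\omega)=\pm\delta$ and $\ell(x(\omega))=0$ almost everywhere, so $\kappa=0$. If $\kappa=0$, then $x(\omega)=(0,0)$ almost everywhere, so $\kappa=\ell(0,0)>0$. Both cases are impossible.
\end{proof}

\begin{remark}
Let the fuzzy set $A(\omega,x)$ equal $1$ on the relative interior of $K(\omega,x)$, $1/2$ on its relative boundary, and $0$ elsewhere. At level $1$ it satisfies the constraint hypotheses A.2) of \cite[Theorems 3 and 4]{Pat}. At level $1/2$ it satisfies those of \cite[Theorems 7 and 8]{Pat}. Both levels give the same problem \eqref{one}. So the failure is not caused by our weaker assumption on the constraints.
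\end{remark}

The next lemma is a form of the criterion of Crouzeix and Ferland \cite{CF}. We prove the version that we need.

\begin{lemma}\label{cf}
A smooth operator that has a thin zero set and is not quasimonotone has a concave point.
\end{lemma}

\begin{proof}
The pairs with $\ip{G(a)}{b-a}>0>\ip{G(b)}{b-a}$ form a nonempty open set. Choose one such that $G$ has no zero on $[a,b]$. Put $h=b-a$ and $g(s)=\ip{G(a+sh)}h$. Let $s_0$ be the last zero of $g$ in $[0,1]$, so that $s_0<1$ and $g<0$ on $(s_0,1]$. Choose $e$ with $\ip{G(a+s_0h)}e=1$. For $s$ near $s_0$, the nonzero functional $G(a+sh)$ vanishes at
\[
h_s=h-\frac{g(s)}{\ip{G(a+sh)}e}\,e .
\]
On the span of $h$ and $e$, the expression $Q_s(k)=\frac d{dt}\ip{G(a+sh+tk)}k\big|_{t=0}$ is a quadratic form whose coefficients are continuous in $s$.

If there is no concave point, then $Q_s(h_s)\ge0$. Since $\|h_s-h\|=O(|g(s)|)$, there is a constant $m$ such that
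\[
g'(s)=Q_s(h)\ge-m|g(s)|=m\,g(s)
\]
on some interval $[s_0,s_0+\varepsilon]$. Then $\exp(-ms)g(s)$ is nondecreasing there and vanishes at $s_0$. This contradicts $g<0$ on $(s_0,1]$.
\end{proof}

\begin{theorem}\label{iff}
Let $G:Y\to Y'$ be smooth.
\begin{itemize}
\item[i)] If the zero set of $G$ is thin, then $G$ is universally solvable if and only if it is quasimonotone.
\item[ii)] If $\dim Y\ge2$, then $G+v$ is universally solvable for every $v\in Y'$ if and only if $G$ is monotone.
\end{itemize}
\end{theorem}

\begin{proof}
Both sufficiency statements follow from Theorem \ref{op}, since $G+v$ is quasimonotone whenever $G$ is monotone. Necessity in i) follows from Lemma \ref{cf} and Theorem \ref{counter}.

For necessity in ii), suppose that $\ip{G(b)-G(a)}h<0$, where $h=b-a$. By the mean value theorem, some $y_0\in[a,b]$ satisfies $\frac d{ds}\ip{G(y_0+sh)}h\big|_{s=0}<0$. Since $\dim Y\ge2$, there is a nonzero $w\in Y'$ with $\ip wh=0$. Put $v=w-G(y_0)$. Then $y_0$ is a concave point of $G+v$, and Theorem \ref{counter} applies.
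\end{proof}

Part ii) corresponds to the simplest additive terms $f(\omega,x,y)=\ip v{x(\omega)-y}$ in the inequality of \cite[Theorem 4]{Pat}.

\begin{example}
On $\R^2$, let $G(s,t)=(-\varepsilon s,1)$ with $\varepsilon>0$. This operator is affine, is a gradient, has no zeros, and satisfies
\[
\ip{G(z)-G(y)}{z-y}\ge-\varepsilon|z-y|^2 .
\]
The origin is a concave point, so $G$ is not universally solvable, however small $\varepsilon$ is. With finitely many states, in contrast, every continuous operator on $\R^d$ gives a solvable problem. Indeed, Brouwer's theorem applies to the map that projects $x(\omega)-G(x(\omega))$ onto $K(\omega,x)$ in each state.
\end{example}

\begin{remark}
The assumptions on the zero set and on the dimension cannot simply be deleted from Theorem \ref{iff}. On $Y=\R$, the operators $G(z)=v-z$ are not quasimonotone, but they are universally solvable.

To see this, write $K(\omega,x)=[l,r]$, where $l$ and $r$ are measurable in $\omega$ and continuous in $x$. Let $T(\omega,x)$ consist of $l$ if $l<v$, together with $r$ if $r>v$, and put $T(\omega,x)=\{v\}$ if $l=r=v$. This is a nonempty finite set of solutions, and $T(\omega,\cdot)$ is lower semicontinuous. By dominated convergence, the set of measurable selections of $T(\cdot,x)$ is lower semicontinuous in $x$ for the norm of $L_1$. It is also closed and decomposable. Fryszkowski's theorem gives a continuous selection $L_X\to L_X$. This map has a fixed point by the Fan--Glicksberg theorem, and the fixed point solves \eqref{one}.

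We do not characterize universal solvability for nonsmooth operators, or for operators whose zero set is not thin.
\end{remark}

\section{APPENDIX}

We list the published results used above, in the forms in which they were applied.

\medskip
\noindent\textbf{Projection theorem and Aumann's theorem} \cite{CV}. Let $(\Omega,\mathcal G,\mu)$ be a complete finite measure space, $Z$ a Polish space and $H\in\mathcal G\otimes\mathcal B(Z)$. The projection of $H$ on $\Omega$ lies in $\mathcal G$. If every section of $H$ is nonempty, then $H$ contains the graph of a measurable function.

\medskip
\noindent\textbf{Castaing representation} \cite{CV,AB}. Let $T$ be a correspondence from a measurable space to a Polish space, with nonempty closed values. It is lower measurable if and only if all the functions $\dist(y,T(\cdot))$ are measurable. In that case it has a sequence of measurable selections whose values are dense in each value of $T$.

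\medskip
\noindent\textbf{Carath\'eodory functions} \cite{AB}. A real function on the product of a measurable space and a separable metric space is jointly measurable if it is measurable in the first variable and continuous in the second.

\medskip
\noindent\textbf{Diestel's theorem} \cite{Yan}. On a complete finite measure space, let $T$ be an integrably bounded correspondence with nonempty, convex, weakly compact values in a separable Banach space $Y$. Its integrable selections form a weakly compact subset of $L_1(\mu,Y)$.

\medskip
\noindent\textbf{Ky Fan's inequality} \cite{Fan}. Let $\Pi$ be a nonempty polytope. Let $\psi:\Pi\times\Pi\to\R$ be continuous, concave in the second variable and zero on the diagonal. Then some $w\in\Pi$ satisfies $\psi(w,y)\le0$ for all $y\in\Pi$.

\medskip
\noindent\textbf{Fan--Glicksberg theorem} \cite{AB}. Let $Z$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every correspondence from $Z$ to itself with nonempty convex values and closed graph has a fixed point.

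\medskip
\noindent\textbf{Kato's theorem} \cite{Kato}. A monotone operator from a Banach space to its dual is demicontinuous if it is defined everywhere and weak$^*$ continuous on every line.

\medskip
\noindent\textbf{Fryszkowski's theorem} \cite{Fry}. Call a subset of $L_1[0,1]$ \emph{decomposable} if it contains $1_Ef+(1-1_E)g$ whenever it contains $f$ and $g$ and $E$ is measurable. A lower semicontinuous correspondence from a compact metric space to $L_1[0,1]$ with nonempty, closed, decomposable values has a continuous selection.

\end{document}
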